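\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathsf A}
\newcommand{\D}{\mathcal D}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hc}{\mathcal H_{\mathrm c}}
\newcommand{\Hh}{\mathcal H_{\mathrm h}}
\newcommand{\dd}{\mathsf d}

\title{Scaling Limits of Penalised Pathwise Control:\\ a Critical Rough Hamilton--Jacobi--Bellman Equation\\ and a Sub-Finsler Cost of Steering}
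\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pathwise control problem whose noise coefficient is controlled typically degenerates unless a derivative $D^\alpha\gamma$ of the control is penalised. We determine what happens as this regularisation is withdrawn, for equations with $C_b^\infty$ coefficients driven by fractional Brownian motion with Hurst index $H\in(1/4,1)$. First, let $\alpha=1-H+\eps$ and apply a continuous penalty of at least quadratic growth to $\eps^{-1/2}D^\alpha\gamma$. For controls started in the interior of the control set, the value converges almost surely, as $\eps\downarrow0$, to a solution of a local rough Hamilton--Jacobi--Bellman equation. Its Hamiltonian is an explicit Gaussian average. Second, let the control set be compact and convex, fix $1-H<\alpha\le1$ and $q\ge2$, and send the weight $\eta$ of the penalty $\eta|D^\alpha\gamma|^q$ to zero. With $m=\alpha q/(1-H)$, the problem homogenises on the time scale $\eta^{1/(m-1)}$, and the limit is governed by a deterministic sub-Finsler distance $\dd$. Under a bracket condition at $y$, the least energy that steers the state from $x$ exactly to $y$ in a short time $\tau$, multiplied by $\tau^{m-1}$, converges in probability to $\dd(x,y)^m$.
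\end{abstract}

\section{Introduction}

In pathwise control, the control $\gamma$ is chosen after the driving signal has been revealed. The state solves the rough differential equation
\begin{equation}\label{eq:state}
dX_r=b(X_r,\gamma_r)\,dr+\lambda(X_r,\gamma_r)\,d\bz_r,\qquad X_t=x,\quad\gamma_t=a .
\end{equation}
Diehl, Friz and Gassiat \cite{DFG} treated the case where $\lambda$ does not depend on the control. They pointed out that otherwise a control oscillating with the signal can move the state at unbounded speed, so that the problem degenerates. The same obstruction is met in the duality theory of controlled diffusions \cite{BdF}. Allan and Cohen \cite{AC} removed it by penalising $\dot\gamma$. Cass, Crisan and Iannucci \cite{CCI} penalised a fractional derivative instead, and studied
\begin{equation}\label{eq:value}
\inf_\gamma\Big\{\int_t^T\big(f(X_r,\gamma_r)+\tilde f(D^\alpha\gamma(r))\big)\,dr+g(X_T)\Big\}.
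\end{equation}
For a $p$-rough path, $\alpha>\lfloor p\rfloor/p$ and a penalty $\tilde f$ of fast enough growth, they characterised the value by a path-dependent fractional Hamilton--Jacobi--Bellman (HJB) equation. They close by asking about weaker penalties and less regular controls.

The penalty is a regularisation, added to a problem that did not contain it. One therefore wants to know what is left when it is withdrawn. There are two ways to withdraw it: lower its order, or lower its weight. We find the scaling limit in both cases when $\zeta$ is a fractional Brownian motion with Hurst index $H>1/4$, Brownian motion included.

Young integration allows the order to be lowered down to $1-H$. We show that the problem has a renormalised limit there. The control converges to a constant, but its fluctuations stay correlated with the noise on a diverging number of scales, and they produce a drift at a finite price. The memory of the fractional derivative disappears. What remains is a Markovian problem with an explicit Hamiltonian.

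When the weight tends to zero at a fixed order, the control uses only scales comparable to a single small one, and the noise averages out. The limit is deterministic and gives the speed and the geometry of the degeneracy. For Brownian motion and the energy $\int|\dot\gamma|^2$, steering from $x$ to $y$ in time $\tau$ costs asymptotically $\dd(x,y)^4/\tau^3$ under a bracket condition. The corresponding law for a control acting on the drift is a squared distance divided by $\tau$.

We know of no earlier scaling limit for \eqref{eq:value} with state-dependent coefficients, but the methods have several antecedents. The normalisation at the critical order is of Bourgain--Brezis--Mironescu type \cite{BBM}. It is also close in spirit to Hairer's result \cite{Hai}, in which a diverging L\'evy area is rescaled into a new noise; here a new control appears instead. Our estimate for the flow combines the argument of Davie \cite{Dav} (see also \cite{Bai}) with Haar expansions of integrals, as in \cite{CKR,GIP}. The second limit uses the subadditive method of stochastic homogenisation \cite{Sou,RT} and ideas from the averaging of control systems \cite{Gai}. For $\alpha=1$ and $H=1/2$, our cell problem is of the kind studied for randomly forced Burgers and Hamilton--Jacobi equations in \cite{EKMS,See}. Autran \cite{Aut} obtains a cell limit for the tracking of fractional Brownian motion under small proportional costs. Gassiat and Suciu \cite{GS} prove a Chow--Rashevskii theorem for controls acting on the drift in the presence of a fixed rough term.

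Section \ref{sec:prelim} fixes the setting. Section \ref{sec:flow} proves the deterministic expansion of the flow on which both limits rest. Section \ref{sec:critical} treats the critical order and Section \ref{sec:weight} the vanishing weight. Two auxiliary lemmas are proved in the appendices.

\begin{theorem}[Summary of the main results]\label{thm:main}
Let $\bz$ be the canonical lift of a standard $d$-dimensional fractional Brownian motion with $H\in(1/4,1)$. Let $b,\lambda_1,\dots,\lambda_d\in C_b^\infty(\R^e\times\R^\ell,\R^e)$, let $f$ be bounded and Lipschitz, and let $g$ be Lipschitz. Controls are Lipschitz paths with values in a closed convex set $\A\subset\R^\ell$, started at $a\in\A$.

\smallskip\noindent\textup{(A) Critical order.} Assume that $a$ is interior to $\A$, and that $\tilde f$ is continuous with $\tilde f(u)\ge f_0|u|^2-C_0$ for some $f_0,C_0>0$. Let $v^\eps$ be the value \eqref{eq:value} for the penalty $\tilde f(\eps^{-1/2}D^{1-H+\eps}\gamma)$. Almost surely, as $\eps\downarrow0$, $v^\eps$ converges locally uniformly on $[0,T]\times\R^e$ to a rough viscosity solution of
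\begin{equation}\label{eq:HJB}
-dv-\langle\nabla v,b(x,a)\,dt+\lambda(x,a)\,d\bz_t\rangle+\big(\Hc(x,\nabla v)-f(x,a)\big)dt=0,\qquad v(T,\cdot)=g .
\end{equation}
Here, with $\tilde f^*$ the Legendre transform of $\tilde f$ and $G$ a standard Gaussian vector in $\R^d$,
\begin{equation}\label{eq:Hc}
\Hc(x,p)=\E\,\tilde f^*\Big(\kappa\sum_{i=1}^dG_i\,\partial_\gamma\lambda_i(x,a)^{\top}p\Big),\qquad\kappa^2=\frac{\Gamma(2H+1)\sin(\pi H)}{2\pi}.
\end{equation}

\noindent\textup{(B) Vanishing weight.} Assume that $\A$ is compact, $1-H<\alpha\le1$ and $2\le q<\infty$, and put $m=\alpha q/(1-H)$. Let $\mathcal F$ be the family of vector fields $\lambda_i(\cdot,a')-\lambda_i(\cdot,a'')$, with $1\le i\le d$ and $a',a''\in\A$. There are deterministic norms on the spaces $\operatorname{span}\mathcal F(x)$, independent of $a$, whose length distance $\dd:\R^e\times\R^e\to[0,\infty]$ has the following properties.
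\begin{enumerate}
\item[\textup{(i)}] Let $v_\eta$ be the value \eqref{eq:value} for the penalty $\eta|D^\alpha\gamma|^q$. For every $s>0$ and $x\in\R^e$, as $\eta\downarrow0$,
\[
v_\eta\big(T-s\eta^{1/(m-1)},x\big)\longrightarrow\inf_{y\in\R^e}\Big\{g(y)+\frac{\dd(x,y)^m}{s^{m-1}}\Big\}\quad\text{in probability.}
\]
\item[\textup{(ii)}] Let $\mathcal E_\tau(x,y)=\inf\{\int_0^\tau|D^\alpha\gamma|^q\,dr:\ X_0=x,\ X_\tau=y\}$. If the Lie algebra generated by $\mathcal F$ spans $\R^e$ at $y$, then, as $\tau\downarrow0$,
\[
\tau^{m-1}\mathcal E_\tau(x,y)\longrightarrow\dd(x,y)^m\quad\text{in probability, in }[0,\infty].
\]
\end{enumerate}
\end{theorem}

Part (A) is contained in Theorem \ref{thm:critical}, which identifies the limit as a value function and also gives convergence of optimal trajectories. The norms of part (B) are constructed in Propositions \ref{prop:cell} and \ref{prop:norm}, and the two limits are proved in Section \ref{sec:conv}.

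\subsection{The insider trading model}\label{sec:toy}

The simplest instance is the insider of \cite{AC,CCI}, who knows a scalar price path $\zeta$ and holds a position $\gamma\in[-M,M]$, with $M>0$ and $\gamma_0=0$. The best penalised profit is
\[
\mathsf P(T,\alpha,\eta)=\sup_\gamma\Big\{\int_0^T\gamma\,d\zeta-\eta\int_0^T|D^\alpha\gamma|^q\,dr\Big\}.
\]
It is infinite for $\eta=0$. For a Brownian price and $q=2$, Theorem \ref{thm:main} gives
\[
\mathsf P\Big(T,\frac12+\eps,\frac1{2\eps}\Big)\to\frac T{4\pi}\quad\text{almost surely},\qquad\eta^{1/3}\,\mathsf P(T,1,\eta)\to c_MT\quad\text{in probability},
\]
with a deterministic $c_M\in(0,\infty)$. We return to this model in Example \ref{ex:toy}.

\section{Controlled equations and effective systems}\label{sec:prelim}

The assumptions in the first paragraph of Theorem \ref{thm:main} hold throughout. The letter $C$ denotes a constant which may change from line to line. Unless stated otherwise, it does not depend on the control or on the small parameter.

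\subsection{Controls}

For a bounded Lipschitz path $\gamma$ on $(-\infty,T]$, put $D^1\gamma=\dot\gamma$ and
\begin{equation}\label{eq:marchaud}
D^\alpha\gamma(r)=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{\gamma_r-\gamma_{r-h}}{h^{1+\alpha}}\,dh,\qquad0<\alpha<1 .
\end{equation}
Suppose that $\phi$ vanishes on $(-\infty,t]$ and is Lipschitz on $(t,T]$, with a jump at $t$ allowed. Then \eqref{eq:marchaud} is the Riemann--Liouville derivative of $\phi$ based at $t$, and $\phi=I^\alpha_{t+}D^\alpha\phi$ on $(t,T]$, where $I^\alpha_{t+}u(r)=\Gamma(\alpha)^{-1}\int_t^r(r-s)^{\alpha-1}u_s\,ds$; see \cite[\S\S2, 13]{SKM}.

An \emph{admissible control} on $[t,T]$ is a Lipschitz path in $\A$ with $\gamma_t=a$, extended by $a$ to the left. No bound is imposed on its Lipschitz constant. Thus $D^\alpha\gamma$ is the pseudo-control of \cite{CCI}. In the range of parameters of that paper, one-sided mollification and the stability estimate proved there show that Lipschitz controls give the same value as the class $AC^\alpha$.

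\subsection{Rough differential equations}

We take $\zeta$ to be defined on all of $\R$, and write $\zeta_J$ for its increment over an interval $J$. The lift $\bz$ is self-similar, with stationary increments that are mixing under shifts. For $\beta<H$ close to $H$, its homogeneous $\beta$-H\"older norm $\|\bz\|_{\beta;J}$ has moments of all orders \cite[Chapter 15]{FV}. Put
\[
\omega_J=\|\bz\|_{\beta;J}|J|^\beta+|J|,\qquad\tilde\omega_J=\|\bz\|_{\beta;J}^2|J|^{2\beta}+|J| .
\]
For Lipschitz $\gamma$, \eqref{eq:state} is a rough differential equation for $(X,\gamma)$, driven by the Young pairing of $(r,\gamma_r)$ with $\bz$. Let $\Phi_J:\R^e\to\R^e$ be its flow over $J$. Let $\Psi_J^{\bar a}$ be the flow for the constant control $\bar a\in\R^\ell$. We use the following standard facts from \cite[Chapters 9--11]{FV}.
\begin{enumerate}
\item[(R1)] The solution is continuous in $\bz$, and under uniform convergence of controls with bounded Lipschitz constants.
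\item[(R2)] If $\omega_J\le1$, the map $(x,\bar a)\mapsto\Psi_J^{\bar a}(x)-x-\lambda(x,\bar a)\zeta_J$ has $C^1$ norm at most $C\tilde\omega_J$, where $C$ depends only on $b,\lambda,\beta$.
\item[(R3)] For fixed $\bz$ and $\gamma$, and $\bar\gamma_J$ the mean of $\gamma$ on $J$, one has $\|\Phi_J-\Psi_J^{\bar\gamma_J}\|_\infty=O(|J|^{1+\beta})$ as $|J|\to0$. The constant here may depend on $\gamma$.
\item[(R4)] The maps $\Psi^a_{[0,r]}$, $r\le T$, are diffeomorphisms. They and their inverses have bounded first and second derivatives, and they are continuous in $(r,\bz)$ for locally uniform $C^2$ convergence. The bounds are uniform over bounded sets of drivers.
\end{enumerate}
Here (R2) is the first-order Euler estimate for the solution and its Jacobian. For (R3), compare Euler expansions of high order. Iterated integrals involving $d\gamma$ and another differential are $O(|J|^{1+\beta})$, and the term in $d\gamma$ alone does not move $X$. By (R2), replacing the initial value of the control by its mean also costs $O(|J|^{1+\beta})$.

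\subsection{Effective systems}

Both limits are control problems in which a drift $W$ can be bought at a price $c$ per unit time.

\begin{definition}\label{def:eff}
An effective system is a set $\mathcal P$ of pairs $(W,c)\in C_b^\infty(\R^e,\R^e)\times[0,\infty)$ which contains a pair with $W=0$ and satisfies $\|W\|_{C^1}^2\le C(1+c)$. Its Hamiltonian and Lagrangian are
\[
\mathcal H(x,p)=\sup_{(W,c)\in\mathcal P}\{-\langle p,W(x)\rangle-c\},\qquad L(x,\nu)=\sup_{p\in\R^e}\{-\langle p,\nu\rangle-\mathcal H(x,p)\}.
\]
\end{definition}

For bounded $p$, only pairs with bounded $c$ contribute to $\mathcal H$. Hence $\mathcal H$ is locally Lipschitz, and $L$ is nonnegative and lower semicontinuous.

Let $\Psi_r$ stand for $\Psi^a_{[0,r]}$ in Section \ref{sec:critical} and for the identity in Section \ref{sec:weight}. A path $X$ on $[t,T]$ has \emph{excess drift} $\nu\in L^1$ if $y_r=\Psi_r^{-1}(X_r)$ is absolutely continuous with $\dot y_r=D\Psi_r(y_r)^{-1}\nu_r$. In the first case, this is the usual flow formulation of
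\[
dX_r=(b(X_r,a)+\nu_r)\,dr+\lambda(X_r,a)\,d\bz_r .
\]
In the second it says that $\dot X=\nu$. The \emph{action} of $X$ is $\mathcal I(X)=\int_t^TL(X_r,\nu_r)\,dr$, and it is $+\infty$ if there is no such $\nu$.

A \emph{switching strategy} is a map $r\mapsto(W_r,c_r)\in\mathcal P$ which is constant on the intervals of a finite partition. Its cost is $\int c_r\,dr$, and its trajectories are the paths with excess drift $W_r(X_r)$. The action of such a trajectory is at most the cost. The converse is a relaxation theorem of classical type, proved in Appendix \ref{app:relax}.

\begin{lemma}\label{lem:relax}
If $\mathcal I(X)<\infty$ and $\theta>0$, there is a switching strategy of cost at most $\mathcal I(X)+\theta$ whose trajectory from $X_t$ stays within distance $\theta$ of $X$.
\end{lemma}

\section{Dependence of the flow on the control}\label{sec:flow}

In both limits the control norms that enter the usual stability estimates diverge. We therefore expand the flow around a constant control, with an error expressed through Haar coefficients.

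For an interval $I$, let $\D_k(I)$ be its partition into $2^k$ equal intervals, and let $\D(I)=\bigcup_{k\ge0}\D_k(I)$. The left and right halves of $J$ are $J'$ and $J''$. Define
\[
\Delta_J=|\bar\gamma_{J'}-\bar\gamma_{J''}|,\qquad\Sigma_J=\sum_{K\in\D(J)}\Delta_K(|\zeta_{K'}|+|\zeta_{K''}|),\qquad\widetilde\Sigma_J=\sum_{K\in\D(J)}\Delta_K\tilde\omega_K,
\]
and the Riemann--Stieltjes integral
\[
R_J(x)=\int_J\big(\lambda(x,\gamma_r)-\lambda(x,\bar\gamma_J)\big)\,d\zeta_r .
\]
For $K\in\{J',J''\}$ put $P_K(x)=(\lambda(x,\bar\gamma_K)-\lambda(x,\bar\gamma_J))\zeta_K$. Then $R_J=R_{J'}+R_{J''}+P_{J'}+P_{J''}$. Since $\gamma$ is Lipschitz, $\|R_K\|_{C^1}=O(|K|^{1+\beta})$ as $|K|\to0$. Iterating gives
\begin{equation}\label{eq:series}
R_J=\sum_{K\in\D(J)}(P_{K'}+P_{K''}),\qquad\|R_J\|_{C^1}\le C\Sigma_J .
\end{equation}

\begin{proposition}\label{prop:tree}
Let $\gamma$ be Lipschitz and $\omega_I\le1$.
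\begin{enumerate}
\item[\textup{(a)}] $\|\Phi_I-\Psi_I^{\bar\gamma_I}\|_\infty\le C(\Sigma_I+\widetilde\Sigma_I)$.
\item[\textup{(b)}] Suppose that $\omega_J+\Sigma_J\le\theta(|J|/|I|)^\varsigma$ for all $J\in\D(I)$, where $\theta\le1$ and $\varsigma>0$. Then
\[
\|\Phi_I-\Psi_I^{\bar\gamma_I}-R_I\|_\infty\le C(\theta\Sigma_I+\widetilde\Sigma_I).
\]
\end{enumerate}
The constants depend only on $b,\lambda,\beta$ and $\varsigma$.
\end{proposition}

\begin{proof}
Let $A_J=\Psi_J^{\bar\gamma_J}$ in case (a) and $A_J=\Psi_J^{\bar\gamma_J}+R_J$ in case (b). Put $\mathrm{err}_J=\|\Phi_J-A_J\|_\infty$ and $\mathrm{def}_J=\|A_{J''}\circ A_{J'}-A_J\|_\infty$. From $\Phi_J=\Phi_{J''}\circ\Phi_{J'}$ we get
\[
\mathrm{err}_J\le\mathrm{err}_{J''}+\operatorname{Lip}(A_{J''})\,\mathrm{err}_{J'}+\mathrm{def}_J .
\]
The Lipschitz constant of $\Phi$ does not appear. For $J\in\D_k(I)$, (R2) and \eqref{eq:series} bound $\operatorname{Lip}(A_J)$ by $1+C2^{-k\beta}$ in case (a) and by $1+C2^{-k\varsigma}$ in case (b). These numbers have a finite product over $k$. By (R3), $\sum_{J\in\D_k(I)}\mathrm{err}_J\to0$. Hence
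\begin{equation}\label{eq:sumdef}
\mathrm{err}_I\le C\sum_{J\in\D(I)}\mathrm{def}_J .
\end{equation}
Fix $J$ and write $\bar a=\bar\gamma_J$. By (R2), for $K\in\{J',J''\}$,
\[
\Psi_K^{\bar\gamma_K}=\Psi_K^{\bar a}+P_K+O(\Delta_J\tilde\omega_J),\qquad\Psi_{J''}^{\bar a}(y+h)=\Psi_{J''}^{\bar a}(y)+h+O(\omega_J|h|).
\]
Also $\Psi^{\bar a}_{J''}\circ\Psi^{\bar a}_{J'}=\Psi^{\bar a}_J$. In case (a) it follows that $\mathrm{def}_J\le C\Delta_J(|\zeta_{J'}|+|\zeta_{J''}|+\tilde\omega_J)$, which proves the claim.

In case (b) put $Q_K=R_K+P_K$. Then $Q_{J'}+Q_{J''}=R_J$ and $\|Q_K\|_{C^1}\le C\Sigma_J$. The same two expansions give
\[
A_{J''}(A_{J'}(x))=\Psi_J^{\bar a}(x)+Q_{J'}(x)+Q_{J''}(A_{J'}(x))+O(\omega_J\Sigma_J+\Delta_J\tilde\omega_J).
\]
Since $|A_{J'}(x)-x|\le C(\omega_J+\Sigma_J)$, we obtain $\mathrm{def}_J\le C(\omega_J+\Sigma_J)\Sigma_J+C\Delta_J\tilde\omega_J$. Insert this in \eqref{eq:sumdef} and use $\sum_{J\in\D_k(I)}\Sigma_J\le\Sigma_I$.
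\end{proof}

\begin{lemma}\label{lem:haar}
Let $I=[t,t']$ and $0<\alpha\le1$, and suppose that $\gamma-I^\alpha_{t+}u$ is constant almost everywhere on $I$. Then
\[
\sum_{J\in\D_k(I)}\Delta_J\le C(2^{-k}|I|)^{\alpha-1}\|u\|_{L^1(I)} .
\]
If $\alpha<1$, then also $\sum_{J\in\D(I)}|J|^{1-2\alpha}\Delta_J^2\le C\|u\|_{L^2(I)}^2$. The constants are uniform for $\alpha$ in compact subsets of $(0,1)$.
\end{lemma}

\begin{proof}
With $h=|J|/2$ we have $\Delta_J\le h^{-1}\int_{J'}|\gamma_{r+h}-\gamma_r|\,dr$. Extend $u$ by zero. Then $\gamma_{r+h}-\gamma_r=(k_h*u)(r)$, where $\Gamma(\alpha)k_h(r)=(r+h)_+^{\alpha-1}-r_+^{\alpha-1}$. The first bound follows from $\|k_h\|_{L^1}\le Ch^\alpha$. For the second, the sum of $\Delta_J^2$ over one generation is at most $h^{-1}\|k_h*u\|_{L^2}^2$. Moreover $h^{-2\alpha}|\hat k_h(\xi)|^2\le\min(4,|h\xi|^2)|h\xi|^{-2\alpha}$, whose sum over the generations is bounded uniformly in $\xi$. Plancherel's theorem concludes.
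\end{proof}

\section{The limit at the critical order}\label{sec:critical}

We work under the assumptions of Theorem \ref{thm:main}(A), with $\alpha=1-H+\eps$ and $0<\eps\le H/2$. Moving a constant from $f$ to $\tilde f$, we may assume that $\tilde f(u)\ge f_0|u|^2$. For an admissible control we write
\[
u=\eps^{-1/2}D^\alpha\gamma,\qquad\text{so that}\qquad\gamma=a+\sqrt\eps\,I^\alpha_{0+}u .
\]
Define the linear map $\Lambda(x):\R^\ell\otimes\R^d\to\R^e$ by $\Lambda(x)(u\otimes z)=\sum_iz_i\,\partial_\gamma\lambda_i(x,a)u$. To each bounded continuous $U:\R^d\to\R^\ell$ associate
\[
W_U(x)=\kappa\,\Lambda(x)\,\E[U(G)\otimes G],\qquad c_U=\E\tilde f(U(G)).
\]
By the Cauchy--Schwarz inequality these pairs form an effective system. Its Hamiltonian is \eqref{eq:Hc}. Indeed, one may maximise under the expectation, first over simple functions $U$ and then, by bounded approximation, over continuous ones, and $G$ is symmetric. Let $L_{\mathrm c}$ and $\mathcal I_{\mathrm c}$ be its Lagrangian and action, and set
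\begin{equation}\label{eq:vlimit}
v(t,x)=\inf_{X:\,X_t=x}\Big\{\mathcal I_{\mathrm c}(X)+\int_t^Tf(X_r,a)\,dr+g(X_T)\Big\}.
\end{equation}
As in \cite{CFO,CCI}, a function is a \emph{rough viscosity solution} of \eqref{eq:HJB} if, for every sequence of smooth paths whose lifts converge to $\bz$, it is the locally uniform limit of viscosity solutions of the equations driven by those paths.

\begin{theorem}\label{thm:critical}
Under the assumptions of Theorem \ref{thm:main}(A), the following hold almost surely. The values $v^\eps$ converge to $v$ locally uniformly on $[0,T]\times\R^e$. If $\eps_n\to0$, any sequence of $o(1)$-optimal trajectories for $v^{\eps_n}(t,x)$ is relatively compact in the uniform norm, and its limit points are minimisers in \eqref{eq:vlimit}. The function $v$ is a rough viscosity solution of \eqref{eq:HJB}.
\end{theorem}

\subsection{The noise seen by the control}

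Write $\D_k=\D_k([0,T])$ and $\D=\D([0,T])$. The pseudo-control interacts with the noise through the stationary Gaussian process
\[
Z_r^\eps=\frac{\sqrt\eps\,(1-\alpha)}{\Gamma(\alpha)}\int_0^1h^{\alpha-2}(\zeta_{r+h}-\zeta_r)\,dh .
\]
The next lemma, proved in Appendix \ref{app:gauss}, contains all the probability that we need beyond H\"older regularity.

\begin{lemma}\label{lem:gauss}
Almost surely:
\begin{enumerate}
\item[\textup{(i)}] $\sup_k\sum_{K\in\D_k}|K|^{1-4H}|\zeta_K|^4<\infty$;
\item[\textup{(ii)}] for every interval $J\subset[0,T]$ and every continuous $F:\R^d\to\R$ of at most quadratic growth, $\int_JF(Z_r^\eps)\,dr\to|J|\,\E F(\kappa G)$ as $\eps\downarrow0$.
\end{enumerate}
\end{lemma}

For the rest of the section we fix a sample for which the lemma holds and $\bz$ is locally H\"older of every order below $H$. Constants may depend on this sample. We also fix $\beta\in(H/2,H)$ close to $H$, and put $\varsigma=\min(1/4,\,2\beta-H,\,1-H)$.

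\begin{proposition}\label{prop:crit}
\textup{(i)} For every admissible control on $[0,T]$, the $\varsigma$-H\"older seminorm of $X$ is at most $C(1+\|u\|_{L^2})$.

\textup{(ii)} Let $\eps_n\to0$, and let $\gamma^n$ be admissible controls with $\|u^n\|_{L^2}\le M$. Suppose that their trajectories $X^n$ converge uniformly to $X$, and that $\int_Ju^n\otimes Z^{\eps_n}dr\to\int_Jw\,dr$ for all $J\in\D$, where $w\in L^1$. Then $X$ has excess drift $\Lambda(X_r)w_r$.
\end{proposition}

\begin{proof}
\emph{Step 1: uniform bounds.} Put $\xi_K=|K|^{-H}(|\zeta_{K'}|+|\zeta_{K''}|)$, and let $\vartheta_K\in[0,1]$ be arbitrary weights. Since $2\alpha-1+2H=1+2\eps$,
\[
\sum_{K\in\D}\Delta_K|K|^H\xi_K\vartheta_K\le\Big(\sum_{K\in\D}|K|^{1-2\alpha}\Delta_K^2\Big)^{1/2}\Big(\sum_{k\ge0}(2^{-k}T)^{2\eps}\sum_{K\in\D_k}|K|\,\xi_K^2\vartheta_K^2\Big)^{1/2}.
\]
The first factor is at most $C\sqrt\eps\|u\|_{L^2}$ by Lemma \ref{lem:haar}. In the second, apply the Cauchy--Schwarz inequality and Lemma \ref{lem:gauss}(i) to the inner sum, and use $\sum_k2^{-2k\eps}\le C/\eps$. The powers of $\eps$ cancel, and we get
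\begin{equation}\label{eq:weighted}
\sum_{K\in\D}\Delta_K(|\zeta_{K'}|+|\zeta_{K''}|)\,\vartheta_K\le C\|u\|_{L^2}\sup_k\Big(\sum_{K\in\D_k}|K|\,\vartheta_K^4\Big)^{1/4}.
\end{equation}
The choice $\vartheta_K=\mathbf 1_{\{K\subset J\}}$ gives $\Sigma_J\le C\|u\|_{L^2}|J|^{1/4}$ for $J\in\D$. Since $1-\alpha\le H$, the first bound of Lemma \ref{lem:haar} gives
\[
\sum_{J\in\D_j}\widetilde\Sigma_J\le C\|u\|_{L^2}\sum_{k\ge j}2^{kH}(2^{-2k\beta}+2^{-k})\le C\|u\|_{L^2}2^{-j\varsigma}.
\]
By Proposition \ref{prop:tree}(a) and (R2), the increment of $X$ over any dyadic $J$ with $\omega_J\le1$ is at most $C(1+\|u\|_{L^2})|J|^\varsigma$. Dyadic chaining proves (i).

Now let $\|u\|_{L^2}\le M$. For all large $j$, independently of $\eps$, Proposition \ref{prop:tree}(b) applies to each interval of $\D_j$ with $\theta=C_M2^{-j\varsigma}$. Summing,
\begin{equation}\label{eq:critsum}
\sum_{J\in\D_j}\|\Phi_J-\Psi_J^{\bar\gamma_J}-R_J\|_\infty\le C_M2^{-j\varsigma}.
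\end{equation}

\emph{Step 2: linearisation.} We have $\|\gamma-a\|_{L^2}\le C_M\sqrt\eps$, so $\bar\gamma_J\to a$ for each fixed $J$. Apply the series \eqref{eq:series} to $\lambda(x,\bar a)-\partial_\gamma\lambda(x,a)(\bar a-a)$ in place of $\lambda(x,\bar a)$. The derivative of this function in $\bar a$ is bounded by $C\min(1,|\bar a-a|)$. We may therefore use \eqref{eq:weighted} with
\[
\vartheta_K=\min\big(1,|\bar\gamma_{K'}-a|+|\bar\gamma_{K''}-a|\big),\qquad\sum_{K\in\D_k}|K|\,\vartheta_K^4\le4\|\gamma-a\|_{L^2}^2 .
\]
This yields
\begin{equation}\label{eq:lin}
\Big\|R_J-\Lambda(\cdot)\int_J(\gamma-\bar\gamma_J)\otimes d\zeta\Big\|_\infty\le C_M\eps^{1/4}.
\end{equation}
Next, fractional integration by parts \cite{Zah} gives $\int_0^t(\gamma-a)\otimes d\zeta=\int_0^tu_r\otimes Z_r^{\eps,t}\,dr$, where
\[
Z_r^{\eps,t}=\frac{\sqrt\eps}{\Gamma(\alpha)}\Big((t-r)^{\alpha-1}(\zeta_t-\zeta_r)+(1-\alpha)\int_0^{t-r}h^{\alpha-2}(\zeta_{r+h}-\zeta_r)\,dh\Big).
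\]
For smooth $\zeta$ this is Fubini's theorem followed by an integration by parts. It extends to our sample by approximation in a H\"older norm of order between $1-\alpha$ and $H$. Now $|Z_r^{\eps,t}-Z_r^\eps|\le C\sqrt\eps\,(t-r)^{\beta-H}$, and $H-\beta<1/2$. Hence
\[
\sup_{t\le T}\Big|\int_0^t(\gamma-a)\otimes d\zeta-\int_0^tu\otimes Z^\eps\,dr\Big|\le C_M\sqrt\eps .
\]
Together with \eqref{eq:lin}, this shows that along the sequence in (ii), $R_J\to\Lambda(\cdot)\int_Jw\,dr$ uniformly, for each $J\in\D$.

\emph{Step 3: identification.} Letting $n\to\infty$ in \eqref{eq:critsum} gives
\[
\sum_{J=[s,t]\in\D_j}\Big|X_t-\Psi_J^a(X_s)-\Lambda(X_s)\int_Jw\,dr\Big|\le C_M2^{-j\varsigma}.
\]
Put $y_r=\Psi_r^{-1}(X_r)$, so that $y_t-y_s=\Psi_t^{-1}(X_t)-\Psi_t^{-1}(\Psi_J^a(X_s))$. By (R4) and Taylor's formula, this equals $D(\Psi_t^{-1})(X_t)\Lambda(X_s)\int_Jw\,dr$ up to errors whose sum over $\D_j$ tends to zero. Summing and letting $j\to\infty$ shows that $y$ is absolutely continuous with $\dot y_r=D\Psi_r(y_r)^{-1}\Lambda(X_r)w_r$.
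\end{proof}

\subsection{Convergence of the value}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
Let $\eps_n\to0$ and $(t_n,x_n)\to(t,x)$. Locally uniform convergence follows if we show that $v^{\eps_n}(t_n,x_n)\to v(t,x)$. A control on $[t_n,T]$ is also admissible on $[0,T]$, with $u=0$ before $t_n$. We extend its trajectory to $[0,t_n]$ by the flow $\Psi$, so that Proposition \ref{prop:crit} applies.

\emph{Lower bound.} Take $o(1)$-optimal controls and compare them with the constant control. Proposition \ref{prop:crit}(i), the Lipschitz property of $g$ and the growth of $\tilde f$ show that $\|u^n\|_{L^2}$ is bounded. Hence every subsequence has a further subsequence along which $X^n\to X$ uniformly, with $X_t=x$. We may also assume that the images of Lebesgue measure under $r\mapsto(r,Z_r^{\eps_n},u_r^n)$ converge weakly to a measure $dr\,\pi_r(dz,du)$.

By Lemma \ref{lem:gauss}(ii), the $z$-marginal of $\pi_r$ is the law of $\kappa G$ for almost every $r$, and the functions $|Z^{\eps_n}|^2$ are uniformly integrable. By the Cauchy--Schwarz inequality so are $u^n\otimes Z^{\eps_n}$. Thus Proposition \ref{prop:crit}(ii) applies with $w_r=\int u\otimes z\,d\pi_r$. For every $p$,
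\[
\tilde f(u)\ge-\langle p,\Lambda(X_r)(u\otimes z)\rangle-\tilde f^*\Big(-\sum_iz_i\,\partial_\gamma\lambda_i(X_r,a)^\top p\Big).
\]
Integrating against $\pi_r$ and maximising over $p$ gives $\int\tilde f(u)\,d\pi_r\ge L_{\mathrm c}(X_r,\Lambda(X_r)w_r)$. Since $\tilde f$ is continuous and nonnegative,
\[
\liminf_n\int_{t_n}^T\tilde f(u^n_r)\,dr\ge\mathcal I_{\mathrm c}(X|_{[t,T]}).
\]
The other two terms of the cost converge, because $X^n\to X$ uniformly and $\gamma^n\to a$ in $L^2$. So the lower limit of the values is at least the cost of $X$ in \eqref{eq:vlimit}.

\emph{Upper bound.} Let $r\mapsto U_r$ define a switching strategy on $[t,T]$, and extend it by $0$ to $[0,t)$. Choose $u^n\in C_c^\infty((t_n,T),\R^\ell)$, uniformly bounded and within $L^2$ distance $1/n$ of $\mathbf 1_{\{r>t_n\}}U_r(Z_r^{\eps_n}/\kappa)$. The path $\gamma^n=a+\sqrt{\eps_n}I^\alpha_{0+}u^n$ is smooth and tends uniformly to $a$. Since $a$ is interior to $\A$, it is admissible for large $n$. By Lemma \ref{lem:gauss}(ii),
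\[
\int_{t_n}^T\tilde f(u^n_r)\,dr\to\int_t^Tc_{U_r}\,dr,\qquad\int_Ju^n\otimes Z^{\eps_n}dr\to\int_J\kappa\,\E[U_r(G)\otimes G]\,dr .
\]
By Proposition \ref{prop:crit} and uniqueness for the equation satisfied by $y$, the paths $X^n$ converge to the trajectory of the strategy. Lemma \ref{lem:relax} now gives $\limsup_nv^{\eps_n}(t_n,x_n)\le v(t,x)$. The two bounds also show that the limit points $X$ found above are minimisers.

\emph{The equation.} Formula \eqref{eq:vlimit} defines $v$ for every geometric rough path, and by Lemma \ref{lem:relax} it is an infimum over switching strategies. By (R4), $|X_T-x|\le C(1+\int c_r\,dr)^{1/2}$. So the strategies may be restricted to bounded cost, uniformly over bounded sets of drivers. Under this restriction, (R4) and Gronwall's inequality for $y$ show that the trajectories are continuous in the driver, uniformly in the strategy and locally uniformly in $(t,x)$. The same is then true of $v$. For a smooth driver, $v$ is the value of a classical control problem with coercive running cost and Hamiltonian $\Hc$ for the controlled part. Dynamic programming for unbounded controls \cite{BDL} shows that it is a viscosity solution of \eqref{eq:HJB}.
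\end{proof}

\section{The limit of vanishing weight}\label{sec:weight}

We now work under the assumptions of Theorem \ref{thm:main}(B). Fix $\beta\in(1-\alpha,H)$ close to $H$, and put $\varsigma=\alpha+\beta-1$. We first study controls which oscillate on the unit time scale. For a Lipschitz path $\gamma:\R\to\A$, write $u=D^\alpha\gamma$, $I_k=[k,k+1]$ and
\[
\xi_k=1+\|\bz\|_{\beta;I_k},\qquad n_k=\xi_k\big(1+\|u\|_{L^2(I_k)}\big),\qquad F_k(x)=\int_{I_k}\lambda(x,\gamma_r)\,d\zeta_r .
\]
By Birkhoff's theorem, almost surely, as $N\to\infty$,
\begin{equation}\label{eq:birk}
\frac1N\sum_{0\le k<Nt}\xi_k^2\to t\,\E\xi_0^2\quad\text{uniformly in }t\in[0,1],\qquad\max_{0\le k<N}\xi_k^2=o(N).
\end{equation}
We shall use $|u|^2\le1+|u|^q$ without comment.

\subsection{The cell problem}

Compactness of $\A$ lets us control the memory of $D^\alpha$ in two ways.

\begin{lemma}\label{lem:memory}
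\textup{(i)} For every $k$ and $j$,
\[
\sum_{J\in\D_j(I_k)}\Delta_J\le C2^{j(1-\alpha)}\big(1+\|u\|_{L^2(I_k)}\big),\qquad\|F_k\|_{C^1}\le Cn_k .
\]
\textup{(ii)} Let $\mathcal T\subset\R$ be nonempty and locally finite, let $\rho\ge1$, and put $\chi=\min(1,\operatorname{dist}(\cdot,\mathcal T)/\rho)$. For each component $J$ of $\R\setminus\mathcal T$ let $\gamma^J:\R\to\A$ be Lipschitz, with a common constant. Define $\tilde\gamma=a+\chi(\gamma^J-a)$ on the closure of $J$. Then $\tilde\gamma$ is a Lipschitz path in $\A$, and $|D^\alpha\tilde\gamma|\le|D^\alpha\gamma^J|+C\rho^{-\alpha}$ almost everywhere on $J$. Here $C$ depends only on $\alpha$ and $\A$.
\end{lemma}

\begin{proof}
(i) If $\alpha<1$, put $\phi=(\gamma-a)\mathbf 1_{(k,\infty)}$. By \eqref{eq:marchaud}, $|D^\alpha\phi(r)-u_r|\le C(r-k)^{-\alpha}$ for $r>k$, so $\|D^\alpha\phi\|_{L^1(I_k)}\le C+\|u\|_{L^2(I_k)}$. Lemma \ref{lem:haar} gives the first bound. If $\alpha=1$, it applies directly. It follows that $\Sigma_{I_k}\le Cn_k$. Since $F_k=R_{I_k}+\lambda(\cdot,\bar\gamma_{I_k})\zeta_{I_k}$, \eqref{eq:series} gives the second bound.

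(ii) The path stays in $\A$ by convexity. For $\alpha=1$ the bound is the product rule. For $\alpha<1$, $r\in J$ and $r'<r$,
\[
\tilde\gamma_r-\tilde\gamma_{r'}-\chi_r(\gamma_r^J-\gamma_{r'}^J)=\chi_r(\gamma^J_{r'}-a)-(\tilde\gamma_{r'}-a).
\]
If $r'\in J$, the right side is $(\chi_r-\chi_{r'})(\gamma^J_{r'}-a)$. Otherwise $[r',r]$ meets $\mathcal T$, and $\chi_r,\chi_{r'}\le(r-r')/\rho$. In both cases its norm is at most $C\min(1,(r-r')/\rho)$. Insert this in \eqref{eq:marchaud}.
\end{proof}

A \emph{block rule} of length $S>0$ is a measurable map $\Pi$ from $C([0,S],\R^d)$ to a finite set of Lipschitz paths $[0,S]\to\A$ which start and end at $a$. It defines a control on $\R$ by
\[
\gamma^\Pi_{jS+r}=\Pi(\zeta_{jS+\cdot}-\zeta_{jS})_r,\qquad j\in\mathbb Z,\quad r\in[0,S].
\]
Its mean drift and mean energy are
\[
W_\Pi(x)=\frac1S\,\E\int_0^S\lambda(x,\gamma^\Pi_r)\,d\zeta_r,\qquad c_\Pi=\frac1S\,\E\int_0^S|D^\alpha\gamma^\Pi|^q\,dr .
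\]
Integration by parts shows that $W_\Pi\in C_b^\infty$, and $D^\alpha\gamma^\Pi$ is bounded. By Birkhoff's theorem, almost surely, for all $x\in\mathbb Q^e$ and uniformly in $t\in[0,1]$,
\begin{equation}\label{eq:ergodic}
\frac1N\int_0^{Nt}\lambda(x,\gamma^\Pi)\,d\zeta\to tW_\Pi(x),\qquad\frac1N\int_0^{Nt}|D^\alpha\gamma^\Pi|^q\,dr\to tc_\Pi .
\end{equation}
Lemma \ref{lem:memory}(i), \eqref{eq:birk} and the Cauchy--Schwarz inequality then give $\|W_\Pi\|_{C^1}^2\le C(1+c_\Pi)$. So the pairs $(W_\Pi,c_\Pi)$ form an effective system $\mathcal P$, in which the constant rule gives $(0,0)$. Let $\Hh$, $L_{\mathrm h}$ and $\mathcal I_{\mathrm h}$ be its Hamiltonian, Lagrangian and action.

Block rules see only a bounded piece of the noise. The next result says that knowledge of the entire path gives no better rate of gain. For an interval $J$ with integer endpoints, define
\[
\mathsf M_J(x,p)=\sup_\gamma\Big\{-\Big\langle p,\int_J\lambda(x,\gamma_r)\,d\zeta_r\Big\rangle-\int_J|D^\alpha\gamma|^q\,dr\Big\},
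\]
where $\gamma$ ranges over all Lipschitz paths $\R\to\A$. Leaving the past of $\gamma$ free makes $\mathsf M_J$ exactly subadditive in $J$, despite the memory.

\begin{proposition}\label{prop:cell}
For every $(x,p)$, $\Hh(x,p)=\lim_{S\to\infty}S^{-1}\E\,\mathsf M_{[0,S]}(x,p)$. Almost surely, for all $0\le t<t'\le1$,
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}\frac1N\,\mathsf M_{[\lfloor Nt\rfloor,\lfloor Nt'\rfloor]}(x,p)\le(t'-t)\,\Hh(x,p).
\end{equation}
\end{proposition}

\begin{proof}
Constants may depend on $p$. The variable $\mathsf M_J$ is a supremum of continuous functions of the increments of $\zeta$ on $J$. By the Lindel\"of property, a countable family of controls gives the same supremum. Constant controls and Lemma \ref{lem:memory}(i) show that
\[
-C|\zeta_J|\le\mathsf M_J\le C\sum_{I_k\subset J}\xi_k^2,\qquad\E\,\mathsf M_J\ge0 .
\]
By subadditivity and stationarity, $S^{-1}\E\,\mathsf M_{[0,S]}$ converges to its infimum $\mathsf h$. Split an interval into blocks $[jS,(j+1)S]$ and at most $2S$ unit intervals. Birkhoff's theorem and \eqref{eq:birk}, followed by $S\to\infty$, give \eqref{eq:upper} with $\mathsf h$ in place of $\Hh$. Applying this to $\gamma^\Pi$ and using \eqref{eq:ergodic} shows that $\Hh\le\mathsf h$.

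For the converse, fix integers $S>2\rho\ge2$. By monotone convergence there is a random control $\gamma$ whose expected payoff on $[0,S]$ is at least $S\mathsf h-1\ge-1$, which takes finitely many values and is a measurable function of $\zeta|_{[0,S]}$. By Lemma \ref{lem:memory}(i), its mean energy $Q=\E\int_0^S|u|^q\,dr$ satisfies $Q\le1+C\sqrt{S(S+Q)}$. Hence $Q\le CS$.

Let $\chi$ be as in Lemma \ref{lem:memory}(ii) with $\mathcal T=S\mathbb Z$. The restriction of $a+\chi(\gamma-a)$ to $[0,S]$ is a block rule $\Pi$, and that lemma gives $Sc_\Pi\le Q+CS\rho^{-\alpha}$. On $[0,S]$, the controls $\gamma$ and $\gamma^\Pi$ differ only on $2\rho$ unit intervals. By Lemma \ref{lem:memory}(i) and the Cauchy--Schwarz inequality, these intervals contribute at most $C\sqrt{\rho S}$ to the expected gain of either control. Therefore
\[
\Hh(x,p)\ge-\langle p,W_\Pi(x)\rangle-c_\Pi\ge\mathsf h-S^{-1}-C\rho^{-\alpha}-C\sqrt{\rho/S}.
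\]
Let $S\to\infty$ and then $\rho\to\infty$.
\end{proof}

In particular, $\Hh$ does not depend on the initial value $a$.

\begin{proposition}\label{prop:norm}
The function $\|\nu\|_x=L_{\mathrm h}(x,\nu)^{1/m}$ is a norm on $\operatorname{span}\mathcal F(x)$, is infinite outside this space, and satisfies $\|\nu\|_x\ge|\nu|/C$. If $\mathcal F$ is bracket generating at $y$, then so is a finite symmetric family of fields $W_\Pi$.
\end{proposition}

\begin{proof}
Stretch a block rule in time by a factor $\varrho>0$, rescaling its input by self-similarity. This multiplies $W_\Pi$ by $\varrho^{H-1}$ and $c_\Pi$ by $\varrho^{-\alpha q}=(\varrho^{H-1})^m$. Applying the rule to $-\zeta$ changes the sign of $W_\Pi$ and preserves $c_\Pi$. Thus $(W,c)\in\mathcal P$ implies $(kW,|k|^mc)\in\mathcal P$ for every $k\in\R$. It follows that the convex function $L_{\mathrm h}(x,\cdot)$ is even and homogeneous of degree $m$, and that it is finite exactly on the span of the vectors $W_\Pi(x)$. Since $\Hh\le C$ for $|p|\le1$, we have $L_{\mathrm h}\ge|\nu|-C$, and homogeneity improves this to $L_{\mathrm h}\ge|\nu|^m/C$. So $\|\cdot\|_x$ is a norm on that span.

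If $p$ is orthogonal to $\mathcal F(x)$, then $\langle p,W_\Pi(x)\rangle=S^{-1}\E\langle p,\lambda(x,a)\zeta_{[0,S]}\rangle=0$. Conversely, take $S=1$ and a Lipschitz loop $\psi$ in $\A$ based at $a$. Let $\Pi$ select $\psi$ when $\zeta^i_1>0$ and the constant path otherwise. Then
\[
W_\Pi(x)=\int_0^1\big(\lambda_i(x,\psi_r)-\lambda_i(x,a)\big)\,dk_r,\qquad k_r=\E\big[\zeta_r^i\mathbf 1_{\{\zeta_1^i>0\}}\big]=\frac{r^{2H}+1-(1-r)^{2H}}{2\sqrt{2\pi}} .
\]
The function $k$ is continuous and increasing. Let $\psi=a'$ on $[\theta,1-\theta]$ and send $\theta$ to $0$. Then $W_\Pi$ converges to $(2\pi)^{-1/2}(\lambda_i(\cdot,a')-\lambda_i(\cdot,a))$, uniformly with all derivatives. This identifies the span. It also proves the last claim, since the bracket condition at a point is an open condition on finitely many fields.
\end{proof}

We define $\dd$ by
\[
\dd(x,y)^m=\inf\Big\{\int_0^1\|\dot Y_t\|_{Y_t}^m\,dt:\ Y\text{ absolutely continuous},\ Y_0=x,\ Y_1=y\Big\}.
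\]
By reparametrisation, $\dd$ is also the infimum of the lengths $\int\|\dot Y_t\|_{Y_t}dt$.

\subsection{Convergence}\label{sec:conv}

Given a horizon $\tau\in(0,1)$, put
\[
N=\lceil\tau^{-H/(1-H)}\rceil,\qquad\delta=\tau/N,\qquad\sigma=\delta^H .
\]
Then $\sigma N=\tau^HN^{1-H}\to1$ as $\tau\to0$. The lift of $r\mapsto\sigma\zeta_{r/\delta}$ has the law of $\bz$. The limits in Theorem \ref{thm:main}(B) are deterministic, so by stationarity it suffices to prove almost sure convergence for this driver on $[0,\tau]$. All the quantities involved are measurable. Indeed, by (R1) the value is upper semicontinuous in $\bz$, and $\mathcal E_\tau$ is the infimum of the lower semicontinuous functions obtained by bounding the Lipschitz constant by an integer.

We write controls as $r\mapsto\gamma_{r/\delta}$, where $\gamma$ is admissible on $[0,N]$ and constant afterwards. Put $Y^\tau_t=X_{\tau t}$ for $t\in[0,1]$, with $X_0=x$, and $\mathsf E^\tau=N^{-1}\int_0^N|u|^q\,dr$. Since $\alpha q=m(1-H)$,
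\begin{equation}\label{eq:energy}
\tau^{m-1}\int_0^\tau|D^\alpha(\gamma_{\cdot/\delta})|^q\,dr=(\sigma N)^m\,\mathsf E^\tau .
\end{equation}

\begin{proposition}\label{prop:gamma}
Each of the following statements holds almost surely.
\begin{enumerate}
\item[\textup{(i)}] For all small $\tau$ and all controls, $|Y_1^\tau-x|\le C(1+\mathsf E^\tau)^{1/2}$.
\item[\textup{(ii)}] Along any sequence $\tau\to0$ and any controls with $\mathsf E^\tau$ bounded, the paths $Y^\tau$ are relatively compact. If $Y^\tau\to Y$, then $\mathcal I_{\mathrm h}(Y)\le\liminf\mathsf E^\tau$.
\item[\textup{(iii)}] Fix block rules $\Pi_1,\dots,\Pi_j$. For $0=t_0\le\dots\le t_j=1$, consider the switching strategy that uses $\Pi_i$ on $(t_{i-1},t_i)$. There are controls such that $Y^\tau$ converges to its trajectory and $\mathsf E^\tau$ is at most its cost plus $o(1)$, both uniformly in $(t_i)$. For each $\tau$, the path $Y^\tau$ is continuous in $(t_i)$.
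\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: one step of the flow.} By \eqref{eq:birk}, $\sigma\max_{k<N}\xi_k\le1$ for small $\tau$. For the rescaled driver and $J\in\D_j(\delta I_k)$, we have $\omega_J\le\sigma\xi_k2^{-j\beta}$ and $\tilde\omega_J\le(\sigma\xi_k+\delta^{1-H})\sigma\xi_k2^{-j\beta}$. Lemma \ref{lem:memory}(i) then gives
\[
\omega_J+\Sigma_J\le C\sigma n_k2^{-j\varsigma},\qquad\widetilde\Sigma_J\le C(\sigma\xi_k+\delta^{1-H})\sigma n_k2^{-j\varsigma}.
\]
By Proposition \ref{prop:tree}(a) and chaining, the oscillation of $Y^\tau$ on $[k/N,(k+1)/N]$ is at most $C\sigma n_k$. Summing and using the Cauchy--Schwarz inequality and \eqref{eq:birk} proves (i).

If $\mathsf E^\tau$ is bounded, then $\|u\|_{L^2(I_k)}=O(\sqrt N)$, so $\sigma\max_{k<N}n_k\to0$ by \eqref{eq:birk}. Proposition \ref{prop:tree}(b) and (R2) now give, uniformly in $0\le k<N$,
\begin{equation}\label{eq:step}
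Y^\tau_{(k+1)/N}=Y^\tau_{k/N}+\frac1NF_k(Y^\tau_{k/N})+o(1)\,\frac{n_k}N .
\end{equation}

\emph{Step 2: proof of (ii).} The oscillation bound and \eqref{eq:birk} give $|Y^\tau_{t'}-Y^\tau_t|\le C(1+\mathsf E^\tau)^{1/2}|t'-t|^{1/2}+o(1)$, uniformly in $t,t'$. This proves relative compactness. Suppose that $Y^\tau\to Y$. Pass to a subsequence which realises the lower limit of $\mathsf E^\tau$, and along which the measures $|u_{Nt}|^q\,dt$ on $[0,1]$ converge weakly to a measure $\mu$. For $t<t'$, let $\sum'$ denote summation over $\lfloor Nt\rfloor\le k<\lfloor Nt'\rfloor$. Then
\[
\limsup\frac1N\sum\nolimits'n_k\le C\varpi(t,t'),\qquad\varpi(t,t')=(t'-t)^{1/2}\big(t'-t+\mu[t,t']\big)^{1/2}.
\]
Hence $|Y_{t'}-Y_t|\le C\varpi(t,t')$, and $Y$ is absolutely continuous. By \eqref{eq:step} and Lemma \ref{lem:memory}(i), for every $z\in\R^e$,
\begin{equation}\label{eq:freeze}
\limsup\Big|Y_{t'}-Y_t-\frac1N\sum\nolimits'F_k(z)\Big|\le C\varpi(t,t')\sup_{[t,t']}|Y-z| .
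\end{equation}
Combining this with \eqref{eq:upper} gives, for all $z,p\in\mathbb Q^e$,
\[
-\langle p,Y_{t'}-Y_t\rangle\le(t'-t)\Hh(z,p)+\mu[t,t']+C|p|\,\varpi(t,t')\sup_{[t,t']}|Y-z| .
\]
For almost every $t$, $Y$ is differentiable at $t$ and $\mu[t,t']/(t'-t)$ has a finite limit $\mu'(t)$ as $t'\downarrow t$. At such a time, divide by $t'-t$, let $t'\downarrow t$, then let $z\to Y_t$, and finally maximise over $p$. Since $\Hh$ is continuous, $L_{\mathrm h}(Y_t,\dot Y_t)\le\mu'(t)$. Thus $\mathcal I_{\mathrm h}(Y)\le\mu[0,1]=\lim\mathsf E^\tau$.

\emph{Step 3: proof of (iii).} Apply Lemma \ref{lem:memory}(ii) with $\mathcal T=\{Nt_0,\dots,Nt_j\}$ and $\rho=\sqrt N$. Use $\gamma^{\Pi_i}$ on $(Nt_{i-1},Nt_i)$ and the constant $a$ outside $[0,N]$. The resulting controls are admissible, uniformly Lipschitz and continuous in $(t_i)$. By (R1), so is the dependence of $Y^\tau$ on $(t_i)$ continuous. The bound on $\mathsf E^\tau$ follows from the lemma and \eqref{eq:ergodic}.

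To prove uniform convergence, let the switching times depend on $\tau$ and converge to some $(t_i)$, and let $Y$ be a limit point of $Y^\tau$. Here $u$ is bounded, so $\varpi(t,t')\le C(t'-t)$, with $C$ depending on the rules. If $t_{i-1}<t<t'<t_i$, then the control equals $\gamma^{\Pi_i}$ on $[\lfloor Nt\rfloor,\lfloor Nt'\rfloor]$ for small $\tau$. By \eqref{eq:ergodic} and \eqref{eq:freeze}, for rational $z$,
\[
|Y_{t'}-Y_t-(t'-t)W_{\Pi_i}(z)|\le C(t'-t)\sup_{[t,t']}|Y-z| .
\]
Hence $\dot Y=W_{\Pi_i}(Y)$ on $(t_{i-1},t_i)$, and $Y$ is the trajectory of the strategy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(B)]
(i) Take $\tau=s\eta^{1/(m-1)}$, so that $\eta=s^{1-m}\tau^{m-1}$. By \eqref{eq:energy}, the total cost of a control is
\[
g(Y_1^\tau)+s^{1-m}(\sigma N)^m\mathsf E^\tau+O(\tau).
\]
By Proposition \ref{prop:gamma}(i), almost optimal controls have bounded $\mathsf E^\tau$. Part (ii) of that proposition then gives the lower bound. Part (iii) and Lemma \ref{lem:relax}, applied to a minimising sequence of paths, give the upper bound.

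(ii) Proposition \ref{prop:gamma}(ii) and \eqref{eq:energy} give $\liminf\tau^{m-1}\mathcal E_\tau(x,y)\ge\dd(x,y)^m$. For the upper bound we may assume that $\dd(x,y)<\infty$. To reach $y$ exactly we use a degree argument, in the spirit of \cite{Sus}.

Fix the finite symmetric family given by Proposition \ref{prop:norm}, and a small $\theta>0$. By the standard lemma behind the Chow--Rashevskii theorem \cite[Section 3.2]{ABB}, there are fields $W_1,\dots,W_e$ in this family and a point $\hat s\in(0,\theta)^e$ at which
\[
s\mapsto\Theta_s(y),\qquad\Theta_s=\exp(s_eW_e)\circ\dots\circ\exp(s_1W_1),
\]
is a local diffeomorphism. So $s\mapsto\Theta_{\hat s}^{-1}\Theta_s(y)$ maps a small closed ball $B\subset(0,\theta)^e$ centred at $\hat s$ diffeomorphically onto a neighbourhood of $y$. By Brouwer degree theory there is $r_0>0$ such that every continuous map on $B$ within uniform distance $r_0$ of this one takes the value $y$.

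By Lemma \ref{lem:relax} and homogeneity, there is a switching strategy on $[0,1-2e\theta]$, of cost at most $(1-2e\theta)^{1-m}\dd(x,y)^m+\theta$, which leads from $x$ to a point $z$ as close to $y$ as we wish. Choose it so that
\[
\sup_{s\in B}|\Theta_{\hat s}^{-1}\Theta_s(z)-\Theta_{\hat s}^{-1}\Theta_s(y)|<r_0/2 .
\]
Continue the strategy with the $2e$ arcs that make up $\Theta_{\hat s}^{-1}\Theta_s$, and then with the constant rule until time $1$. This adds at most $C\theta$ to the cost, where $C$ depends only on the finite family.

By Proposition \ref{prop:gamma}(iii), the endpoint $Y_1^\tau$ is continuous in $s\in B$ and converges uniformly to $\Theta_{\hat s}^{-1}\Theta_s(z)$. For small $\tau$ it therefore equals $y$ for some $s\in B$. Hence
\[
\limsup_{\tau\to0}\tau^{m-1}\mathcal E_\tau(x,y)\le(1-2e\theta)^{1-m}\dd(x,y)^m+C\theta .
\]
Let $\theta\to0$ along a sequence.
\end{proof}

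The next corollary identifies the time that the degeneracy needs to set in.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}(B), let $\tau,\eta\to0$. If $\tau\eta^{-1/(m-1)}\to0$, then $v_\eta(T-\tau,x)\to g(x)$ in probability. If $\tau\eta^{-1/(m-1)}\to\infty$, $g$ is bounded below and $\mathcal F$ is bracket generating everywhere, then $v_\eta(T-\tau,x)\to\inf g$ in probability.
\end{corollary}

\begin{proof}
The value increases with $\eta$. Compare it with the value for the weight $s^{1-m}\tau^{m-1}$, and apply Theorem \ref{thm:main}(B)(i). In the first case, let $s\to0$ and use $\dd(x,y)\ge|x-y|/C$; the constant control gives the matching upper bound. In the second case, $\dd$ is finite by Proposition \ref{prop:norm} and the Chow--Rashevskii theorem. Let $s\to\infty$, and note that $v_\eta(T-\tau,x)\ge\inf g-\tau\|f\|_\infty$.
\end{proof}

\begin{example}\label{ex:toy}
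The model of Section \ref{sec:toy} has $d=e=\ell=1$, $\A=[-M,M]$, $a=0$, $b=f=0$, $g(x)=-x$ and $\lambda(x,\bar a)=\bar a$ on $\A$.

For $q=2$ and $\tilde f(u)=u^2/2$ we get $\Hc(p)=\kappa^2p^2/2$ and $v(t,x)=-x-\kappa^2(T-t)/2$. Hence $\mathsf P(T,1-H+\eps,1/(2\eps))\to\kappa^2T/2$ almost surely. For Brownian motion, $\kappa^2=1/(2\pi)$.

For fixed $\alpha\in(1-H,1]$ and $q\ge2$, define $\tau$ by $\tau^H=\eta^{1/(m-1)}T^{H-1}$. By self-similarity, $\eta^{1/(m-1)}\mathsf P(T,\alpha,\eta)$ has the law of $T\,\mathsf P(\tau,\alpha,\tau^{m-1})$. Theorem \ref{thm:main}(B)(i) then gives
\[
\eta^{(1-H)/(\alpha q+H-1)}\,\mathsf P(T,\alpha,\eta)\longrightarrow T\,\Hh(1)\quad\text{in probability as }\eta\downarrow0 .
\]
The limit is finite and positive by Proposition \ref{prop:norm}.
\end{example}

\section{Concluding remarks and future directions}

In both limits, control of the noise coefficient turns into control of the drift, at a price set by the penalty and the law of the noise. At the critical order, many scales contribute a little each. This is why the price is a Gaussian average and involves only the first derivative of $\lambda$ in the control. At a fixed order and small weight, the control makes excursions of order one on a single scale, and the price depends on $\lambda$ over the whole control set.

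Several questions remain open. We have only variational formulas for $\Hh$. We expect, but have not proved, that when $\A$ has interior points, $\Hh(x,\sqrt\eps\,p)$ with $\alpha=1-H+\eps$ converges to the maximum over $a\in\A$ of \eqref{eq:Hc} for $\tilde f=|\cdot|^q$. We have not obtained rates of convergence or fluctuation results. Compactness of $\A$ is used in Lemma \ref{lem:memory}, and we do not know what replaces part (B) for unbounded control sets. Penalties of subquadratic growth are not covered. Finally, when the bracket condition fails, brackets with the uncontrolled part of the noise may give access to further directions, and their cost should follow different power laws.

\appendix

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

(i) This is a discrete form of the known Besov regularity of fractional Brownian motion \cite{CKR}. The $k$-th sum has a mean that does not depend on $k$. Normalised increments at lag $i$ have correlation $O((1+i)^{2H-2})$, and the covariance of the fourth powers of their norms obeys the same bound. So the variance of the $k$-th sum is at most $C2^{-k}\sum_{i\le2^k}(1+i)^{2H-2}$. This is summable in $k$, and the sums converge almost surely.

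(ii) The substitution $h=\mathrm e^{-s}$ gives $Z^\eps=\frac{1-\alpha}{\Gamma(\alpha)}V^\eps$, where
\[
V_r^\eps=\sqrt\eps\int_0^\infty\mathrm e^{-\eps s}O_r(s)\,ds,\qquad O_r(s)=\mathrm e^{Hs}(\zeta_{r+\mathrm e^{-s}}-\zeta_r).
\]
The components of $O_r$ are independent and stationary in $s$, with covariance
\[
\varrho(s)=\tfrac12h^{-H}\big(1+h^{2H}-(1-h)^{2H}\big)\ge0,\qquad h=\mathrm e^{-|s|}.
\]
An integration by parts gives
\[
\int_0^\infty\varrho(s)\,ds=\int_0^1h^{-H}(1-h)^{2H-1}\,dh=\frac{\Gamma(1-H)\Gamma(2H)}{\Gamma(1+H)} .
\]
Each component of $V_r^\eps$ has variance $\int_0^\infty\mathrm e^{-\eps s}\varrho(s)\,ds$. By the reflection formula, the variance of each component of $Z_r^\eps$ therefore tends to
\[
\frac{H^2\,\Gamma(2H)}{\Gamma(1-H)\Gamma(1+H)}=\kappa^2 .
\]

Let $r\ne r'$ and $h_0=\frac12\min(1,|r-r'|)$. Split the integrals defining $V^\eps_r$ and $V^\eps_{r'}$ at $h=h_0$. The parts with $h>h_0$ have $L^2(\Omega)$ norm at most $C\sqrt\eps\log(1/h_0)$. The parts with $h<h_0$ have bounded norm, since $\varrho\ge0$. For $h,h'<h_0$, the increments over $[r,r+h]$ and $[r',r'+h']$ have covariance at most $Chh'h_0^{2H-2}$ in absolute value. So the covariance of the two small-scale parts is at most $C\eps h_0^{2H-2}(\int_0^{h_0}h^{-H}dh)^2\le C\eps$. Altogether
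\[
|\operatorname{Cov}(V_r^\eps,V_{r'}^\eps)|\le C\sqrt\eps\,\big(1+\log(1/h_0)\big).
\]
If $F$ is Lipschitz or $F=|\cdot|^2$, Gaussian interpolation bounds $|\operatorname{Cov}(F(V_r^\eps),F(V^\eps_{r'}))|$ by a constant multiple of the left side. Hence $\operatorname{Var}\int_JF(V_r^\eps)\,dr\le C_F\sqrt\eps$. Along $\eps_n=n^{-4}$, the Borel--Cantelli lemma shows that these integrals, minus their means, tend to zero almost surely.

To fill the gaps, note that $\varrho$ is integrable, so
\[
\E|\partial_\eps V_r^\eps|^2\le C\int_0^\infty|\partial_\eps(\sqrt\eps\,\mathrm e^{-\eps s})|^2\,ds=C\eps^{-2}.
\]
By Minkowski's inequality,
\[
\E\sup_{\eps_{n+1}\le\eps\le\eps_n}\|V^\eps-V^{\eps_n}\|_{L^2(0,T)}^2\le C\log^2(\eps_n/\eps_{n+1})\le Cn^{-2}.
\]
So these suprema tend to zero almost surely. Now take $J$ with rational endpoints, and $F$ equal to $|\cdot|^2$ or in a countable convergence-determining family of bounded Lipschitz functions. We conclude that, almost surely, the image of Lebesgue measure under $r\mapsto(r,Z_r^\eps)$ converges weakly, with its second moments, to the product of Lebesgue measure and the law of $\kappa G$. This implies (ii).\qed

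\section{Proof of Lemma \ref{lem:relax}}\label{app:relax}

Let $\nu$ be the excess drift of $X$, and let $\theta\in(0,1)$. By the Fenchel--Moreau theorem, the epigraph of $L(x,\cdot)$ is the closed convex hull of $\{(W(x),l):(W,c)\in\mathcal P,\ l\ge c\}$. So, for almost every $r$, some finite convex combination $(W,c)$ of elements of $\mathcal P$ satisfies
\[
|W(X_r)-\nu_r|<\theta,\qquad c<L(X_r,\nu_r)+\theta .
\]
For a fixed combination, these conditions are open in the triple $(X_r,\nu_r,L(X_r,\nu_r))$. By the Lindel\"of property, countably many combinations suffice, and choosing the first suitable one is measurable in $r$. Keep finitely many of them, and use a fixed pair $(0,c_0)\in\mathcal P$ at the remaining times. If enough are kept, we obtain a measurable map $r\mapsto(W_r,c_r)$ with finitely many values such that
\[
\int_t^T|W_r(X_r)-\nu_r|\,dr\le C\theta,\qquad\int_t^Tc_r\,dr\le\mathcal I(X)+C\theta .
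\]
Convex combinations still satisfy $\|W\|_{C^1}\le C(1+c)$. By (R4), so do the transformed fields $y\mapsto D\Psi_r(y)^{-1}W_r(\Psi_r(y))$. Gronwall's inequality shows that the path with excess drift $W_r$, started at $X_t$, stays within $C'\theta$ of $X$. Here $C'$ depends on $\mathcal I(X)$ but not on $\theta$.

Finally, write $(W_r,c_r)=\sum_{i\le j}\pi^i_r(W^i,c^i)$, with $(W^i,c^i)\in\mathcal P$ and $\pi_r$ in the simplex. The function $\pi$ is a weak-$*$ limit of step functions with values in the vertices. These define switching strategies whose costs converge to $\int c_r\,dr$. The equation for $y$ is linear in $\pi$, so the Arzel\`a--Ascoli theorem and uniqueness show that their trajectories converge uniformly to the path just constructed. Since $\theta$ was arbitrary, the lemma follows.\qed

\begin{thebibliography}{EKMS00}
\bibitem[ABB20]{ABB} A. Agrachev, D. Barilari and U. Boscain. \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}. Cambridge University Press, 2020.
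\bibitem[AC20]{AC} A. L. Allan and S. N. Cohen. Pathwise stochastic control with applications to robust filtering. \emph{Ann. Appl. Probab.} 30 (2020), 2274--2310.
\bibitem[Aut26]{Aut} A. Autran. Singular tracking of fractional Brownian motion under proportional costs. arXiv:2611.01727, 2026.
\bibitem[Bai15]{Bai} I. Bailleul. Flows driven by rough paths. \emph{Rev. Mat. Iberoam.} 31 (2015), 901--934.
\bibitem[BBM01]{BBM} J. Bourgain, H. Brezis and P. Mironescu. Another look at Sobolev spaces. In \emph{Optimal Control and Partial Differential Equations}, IOS Press, 2001, 439--455.
\bibitem[BdF26]{BdF} P. Bank and F. de Feo. Duality methods in stochastic optimal control. arXiv:2602.17823, 2026.
\bibitem[BDL97]{BDL} M. Bardi and F. Da Lio. On the Bellman equation for some unbounded control problems. \emph{NoDEA} 4 (1997), 491--510.
\bibitem[CCI24]{CCI} T. Cass, D. Crisan and A. Iannucci. Pathwise optimal control and rough fractional Hamilton--Jacobi--Bellman equations for rough-fractional dynamics. arXiv preprint, November 2024.
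\bibitem[CFO11]{CFO} M. Caruana, P. K. Friz and H. Oberhauser. A (rough) pathwise approach to a class of non-linear stochastic partial differential equations. \emph{Ann. Inst. H. Poincar\'e C} 28 (2011), 27--46.
\bibitem[CKR93]{CKR} Z. Ciesielski, G. Kerkyacharian and B. Roynette. Quelques espaces fonctionnels associ\'es \`a des processus gaussiens. \emph{Studia Math.} 107 (1993), 171--204.
\bibitem[Dav08]{Dav} A. M. Davie. Differential equations driven by rough paths: an approach via discrete approximation. \emph{Appl. Math. Res. Express}, 2008.
\bibitem[DFG17]{DFG} J. Diehl, P. K. Friz and P. Gassiat. Stochastic control with rough paths. \emph{Appl. Math. Optim.} 75 (2017), 285--315.
\bibitem[EKMS00]{EKMS} W. E, K. Khanin, A. Mazel and Ya. Sinai. Invariant measures for Burgers equation with stochastic forcing. \emph{Ann. of Math.} 151 (2000), 877--960.
\bibitem[FV10]{FV} P. K. Friz and N. B. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.
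\bibitem[Gai92]{Gai} V. Gaitsgory. Suboptimization of singularly perturbed control systems. \emph{SIAM J. Control Optim.} 30 (1992), 1228--1249.
\bibitem[GIP16]{GIP} M. Gubinelli, P. Imkeller and N. Perkowski. A Fourier analytic approach to pathwise stochastic integration. \emph{Electron. J. Probab.} 21 (2016).
\bibitem[GS24]{GS} P. Gassiat and F. Suciu. A gradient flow on control space with rough initial condition. arXiv:2407.11817, 2024.
\bibitem[Hai24]{Hai} M. Hairer. Renormalisation in the presence of variance blowup. arXiv:2401.10868, 2024.
\bibitem[RT00]{RT} F. Rezakhanlou and J. E. Tarver. Homogenization for stochastic Hamilton--Jacobi equations. \emph{Arch. Ration. Mech. Anal.} 151 (2000), 277--309.
\bibitem[See21]{See} B. Seeger. Homogenization of a stochastically forced Hamilton--Jacobi equation. \emph{Ann. Inst. H. Poincar\'e C} 38 (2021), 1217--1253.
\bibitem[SKM93]{SKM} S. G. Samko, A. A. Kilbas and O. I. Marichev. \emph{Fractional Integrals and Derivatives}. Gordon and Breach, 1993.
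\bibitem[Sou99]{Sou} P. E. Souganidis. Stochastic homogenization of Hamilton--Jacobi equations and some applications. \emph{Asymptot. Anal.} 20 (1999), 1--11.
\bibitem[Sus76]{Sus} H. J. Sussmann. Some properties of vector field systems that are not altered by small perturbations. \emph{J. Differential Equations} 20 (1976), 292--315.
\bibitem[Z\"ah98]{Zah} M. Z\"ahle. Integration with respect to fractal functions and stochastic calculus. I. \emph{Probab. Theory Related Fields} 111 (1998), 333--374.
\end{thebibliography}

\end{document}
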